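# OPTIMAL ℓ₁ ROBUSTNESS CERTIFICATES: A CHANNEL CAPACITY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing with Laplace noise of variance $\sigma^2$ certifies the $\ell_1$ radius $\frac{\sigma}{\sqrt2}\log\frac1{2\eta}$ when the top class has probability $1-\eta$. This radius is tight for Laplace noise, but that does not tell us what other noise could certify. We answer this question to first order, over all smoothing schemes with the same mean squared error, including correlated and input-dependent ones. As the dimension $d$ and the ratio $R/\sigma$ grow, at any relative rate, the confidence necessary and sufficient for radius $R$ is
$$\log\frac1\eta=(1+o(1))\,d\,C\Big(\frac{R}{\sqrt2\,\sigma d}\Big),$$
where $C$ is the capacity of a one-dimensional jamming channel. For $1\ll\log\frac1\eta\ll d$, the optimal radius exceeds the Laplace radius by a constant factor. We characterize this factor exactly and prove that it lies between $1.6$ and $2.45$. No log-concave noise achieves a factor above $1$ in this limit.

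## 1 INTRODUCTION

A small change to the input of a deep network can change its prediction, and resisting known attacks gives no guarantee against new ones. A robustness certificate proves that the prediction is constant on a ball around the input. Randomized smoothing provides such certificates for any base classifier: it takes a vote over noisy copies of the input and converts the share of the winning class into a radius (Lecuyer et al., 2019; Cohen et al., 2019).

For the $\ell_1$ norm, Teng et al. (2020) proved that Laplace noise of scale $\lambda$ certifies the radius $-\lambda\log[2(1-\underline{P_A})]$, and that this is tight for binary classifiers. They compared it with other certificates at equal noise variance. Yang et al. (2020) extended the tight certificate to all i.i.d. symmetric log-concave noise. In both results, the noise is fixed and tightness refers to the worst classifier.

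Optimizing the noise as well is harder, for two reasons. First, without log-concavity the worst perturbation need not lie on a coordinate axis, so the whole $\ell_1$ ball must be controlled. Second, an upper bound must defeat noise with arbitrary dependence between coordinates, whose likelihood ratio has no usable form.

In this work, we treat the perturbation as a transmitted signal and the noise as a jammer. A certificate fails when some classifier can detect the signal. We show that the optimal certificate is determined by the capacity of this channel. This gives new noise distributions whose radius at high confidence is asymptotically at least $1.6$ times the Laplace radius, in every dimension. It also gives a matching bound for every smoothing scheme.

## 2 RELATED WORK

**Certificates for a given noise.** Lecuyer et al. (2019) obtained $\ell_1$ certificates from differential privacy, and Teng et al. (2020) made the Laplace certificate tight in the binary case. Yang et al. (2020) proved that i.i.d. symmetric log-concave noise with distribution function $F$ has tight radius $F^{-1}(\underline{P_A})$. They also gave a differential method for other noises. Zhang et al. (2020) proposed noise that is more concentrated near the origin. Levine & Feizi (2021) derandomized uniform smoothing, and Voráček & Hein (2023) exploited a bounded input domain. We work on all of $\mathbb R^d$, with certificates that use only class probabilities.

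**Optimal noise.** The closest earlier result is the Wulff crystal theorem of Yang et al. (2020). Among even densities with prescribed level-set volumes, cubical level sets are optimal for $\ell_1$ as $\underline{P_A}\to\frac12$. That theorem does not address large radii. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) proved dimension-dependent limits for $\ell_p$ with $p>2$. In differential privacy, Geng et al. (2019) used noise with an atom at the origin, and Wei et al. (2026) proved high-dimensional optimality of Gaussian noise for $\ell_2$ sensitivity. Alghamdi et al. (2022) minimized the largest Kullback–Leibler divergence over bounded scalar shifts. Our constant $\kappa$ is a version of their problem in which the divergence is measured per unit of shift.

**Jamming channels.** Several of our tools come from information theory. Random coding against a constrained jammer is developed in Csiszár & Narayan (1988). Hughes & Narayan (1987) showed that a jammer with an average power budget gains by staying silent part of the time, which is the source of our factor $\sqrt2$. Verdú (1990) expressed capacity per unit cost as a ratio of divergence to cost. Mixing product distributions over types is also a standard device. Our contribution is the resulting characterization of optimal smoothing, together with the certificates and the bounds on the constant.

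## 3 PRELIMINARIES

**Definition 1 (Smoothing scheme).** *A scheme of level $\sigma$ is a Markov kernel that assigns to each $x\in\mathbb R^d$ a random vector $Z_x$ with $\mathbb E\|Z_x-x\|_2^2\le d\sigma^2$. It is additive if $Z_x=x+\epsilon$, where the law of $\epsilon$ does not depend on $x$. A base classifier $f$ is smoothed to $g(x)=\arg\max_c\mathbb P(f(Z_x)=c)$.*

**Definition 2 (Certificate).** *A scheme certifies $(\eta,R)$ if, for all $x$, all $\|\delta\|_1\le R$ and all measurable $h:\mathbb R^d\to[0,1]$,*
$$\mathbb E\,h(Z_x)\le\eta\quad\Longrightarrow\quad\mathbb E\,h(Z_{x+\delta})<\tfrac12 .$$

Take $h(z)=\mathbb P(f(z)\ne c_A)$. Then for any deterministic or random $f$, with any number of classes, $\mathbb P(f(Z_x)=c_A)\ge1-\eta$ implies $g(x+\delta)=c_A$ on the whole ball. For binary classifiers the condition is also necessary, if ties count as failures. Laplace noise of level $\sigma$ certifies every radius below
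$$R_{\rm Lap}(\eta)=\frac\sigma{\sqrt2}\log\frac1{2\eta}.$$

Let $\mathcal M$ be the set of laws on $\mathbb R$ with second moment at most $1$. Write $P_a$ for the translate of $P$ by $a$, and $D$ for Kullback–Leibler divergence. For a finitely supported law $\pi$, let
$$I(\pi,P)=\sum_a\pi(a)\,D(P_a\,\|\,\pi*P).$$
This is the mutual information between $A$ and $A+X$, for independent $A\sim\pi$ and $X\sim P$.

**Definition 3 (Jamming capacity).** *Let $\Pi_\rho$ be the set of finitely supported laws with $\mathbb E|A|\le\rho$. Define*
$$C(\rho)=\inf_{P\in\mathcal M}\sup_{\pi\in\Pi_\rho}I(\pi,P),\qquad \kappa(P)=\sup_{a\ne0}\frac{D(P_a\|P)}{|a|},\qquad\kappa=\inf_{P\in\mathcal M}\kappa(P).$$

We also use a Student variable $T$ with density $\tau(x)=\frac2\pi(1+x^2)^{-2}$. It has mean $0$ and variance $1$. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Both infima in Definition 3 are attained. Moreover:*

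1. *$C(\rho)=\sup_{\pi\in\Pi_\rho}\min_{P\in\mathcal M}I(\pi,P)$.*
2. *$C$ is concave and nondecreasing, $C(0)=0$, and $0<C(\rho)<\infty$ for $\rho>0$.*
3. *$C(\rho)/\rho\to\kappa$ as $\rho\to0$.*
4. *$C(\rho)=\log\rho+O(1)$ as $\rho\to\infty$.*

**Lemma 3.2.** $\;0.8166\le\kappa\le\kappa(\tau)\le\frac54$.

## 4 MAIN RESULTS

### 4.1 Robustness certificates in every dimension

We begin with a certificate that has no dependence on $d$.

**Theorem 1.** *Let $P\in\mathcal M$, $0<\gamma\le\frac1{10}$ and $\lambda=\sqrt2\sigma/(1+4\gamma)$. With probability $\frac12-3\gamma$, let $\epsilon=0$. Otherwise, let the coordinates of $\epsilon$ be i.i.d. copies of $\lambda(X+\gamma T)$, where $X\sim P$ is independent of $T$. This noise has level $\sigma$, and it certifies $(\eta,R)$ whenever*
$$\kappa(P)\frac R\lambda+\frac4\gamma\sqrt{\frac R\lambda}+\log\frac2\gamma\le\log\frac1\eta.\tag{1}$$

Some remarks:

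1. As $\eta\to0$, the ratio of this radius to $R_{\rm Lap}(\eta)$ tends to $2/((1+4\gamma)\kappa(P))$. For $P=\tau$, this is at least $1.6/(1+4\gamma)$.
2. The gain has two sources. The atom contributes a factor close to $\sqrt2$. The shape of $P$ contributes $\sqrt2/\kappa(P)$.

**Proof sketch** (full proof in Appendix B). The atom carries less than half of the vote, so we can concede it to the adversary. On the remaining part, the log-likelihood ratio has mean at most $\kappa(P)\|\delta\|_1/\lambda$, however $\delta$ is spread over the coordinates. The Student summand makes its variance $O(\|\delta\|_1)$ as well. Chebyshev's inequality then controls all directions at once.

### 4.2 Tight robustness certificates over all smoothing schemes

The next two theorems form our main result. Throughout, $r=R/(\sqrt2\sigma)$.

**Theorem 2 (certificate at capacity).** *For every $\xi\in(0,1)$ there is an $N$ such that, whenever $d,r\ge N$, some additive noise of level $\sigma$ certifies $(\eta,R)$ with*
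$$\log(1/\eta)=(1+\xi)\,d\,C(r/d).$$

**Theorem 3 (tightness).** *For every $\xi\in(0,1)$ there is an $N$ such that the following holds whenever $d,r\ge N$. For every scheme of level $\sigma$, there are a deterministic binary classifier $f^*$, an input $x$ and a perturbation $\|\delta^*\|_1\le R$ with*
$$\mathbb P(f^*(Z_x)=c_A)\ge1-e^{-(1-\xi)\,d\,C(r/d)},\qquad\mathbb P(f^*(Z_{x+\delta^*})=c_B)>\tfrac12 .$$

**Proof sketch** (full proofs in Appendices B and C). There are three ideas.

1. *Hiding dense perturbations.* We add to the noise of Theorem 1 a rare component that imitates a perturbed input. One product distribution is needed for each histogram of rounded perturbation entries. For $r=O(d)$ there are only $e^{o(d)}$ histograms, so this costs nothing to first order.
2. *Detecting a perturbation in arbitrary noise.* With probability above $\frac12$, the noise vector has empirical second moment at most slightly more than $2\sigma^2$. By compactness, finitely many test statistics detect a random perturbation in every such vector.
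3. *Handling input dependence.* If the input is uniform on a large cube, the perturbed input reveals almost nothing about the perturbation. The noise therefore cannot adapt to it.

**Corollary 4.1 (optimal radius).** *Let $R^*(d,\eta)$ be the supremum of the radii $R$ for which some scheme of level $\sigma$ certifies $(\eta,R)$. If $\eta\to0$ and $\log(1/\eta)/d\to0$, then*
$$R^*(d,\eta)=\Big(\frac{\sqrt2}\kappa+o(1)\Big)\sigma\log\frac1\eta,\qquad\frac{R^*(d,\eta)}{R_{\rm Lap}(\eta)}\to\frac2\kappa\in[1.6,\,2.45].$$

*Proof.* For the lower bound, apply Theorem 1 with $\kappa(P)=\kappa$ and arbitrarily small $\gamma$. For the upper bound, fix $\alpha>0$ and put $r=(1+\alpha)\log(1/\eta)/\kappa$. Lemma 3.1 gives $dC(r/d)=(1+\alpha+o(1))\log(1/\eta)$, so Theorem 3 with small $\xi$ excludes this radius. The numerical range follows from Lemma 3.2. ∎

### 4.3 Method comparison

The differential method of Yang et al. (2020) gives radii of the form $\int_\eta^{1/2}dp/\Psi(p)$. Here $\Psi(p)$ is the largest integral of a directional derivative of the density over a set of probability $p$. For each direction this quantity is nonnegative and concave in $p$, so $\Psi(p)/p$ is nonincreasing. Neither this method nor log-concave noise can improve the leading constant of the Laplace radius.

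**Proposition 4.2.** *Let $0<\eta<\frac12$ and $\ell=\log\frac1{2\eta}$. Suppose an additive noise of level $\sigma$ satisfies one of the following.*

*(a) It is log-concave, possibly with dependent coordinates, and certifies $(\eta,R)$.*

*(b) For each $u\in[\eta,\frac12)$, it certifies $(u,R')$ for all $R'<\int_u^{1/2}dp/\Psi(p)$, where $\Psi(p)/p$ is positive and nonincreasing. Set $R=\int_\eta^{1/2}dp/\Psi(p)$.*

*Then $R\le R_{\rm Lap}(\eta)/\sqrt{1-2\eta(1+\ell)}$.*

Each of our two sources of gain passes this barrier on its own.

**Proposition 4.3.** *The following noises have level $\sigma$ in every dimension.*

*(a) Noise with i.i.d. coordinates $\sigma T$. It certifies $(\eta,R)$ if $\frac54\frac R\sigma+8\sqrt{R/\sigma}+\log5\le\log\frac1\eta$.*

*(b) Noise that is $0$ with probability $w<\frac12$, and otherwise Laplace with scale $\lambda=\sigma/\sqrt{2(1-w)}$. It certifies $(\eta,R)$ if $R<\lambda\log\frac{1-2w}{2\eta}$.*

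Both propositions are proved in Appendix D.

Table 1: Certified $\ell_1$ radii at level $\sigma$ and top-class probability $1-\eta$.

| Method | Noise | $R/(\sigma\log\frac1\eta)$ as $\eta\to0$ |
|---|---|---|
| Cohen et al. | Gaussian | $0$ |
| Yang et al. | Uniform | $0$ |
| Lecuyer et al. | Laplace | $1/(2\sqrt2)\approx0.354$ |
| Teng et al. | Laplace | $1/\sqrt2\approx0.707$ |
| Any certificate | Log-concave | $\le1/\sqrt2$ |
| Differential method | Additive | $\le1/\sqrt2$ |
| Proposition 4.3(a) | i.i.d. Student | $0.8$ |
| Theorem 1, $\gamma\to0$ | Student with an atom | $\ge1.13$ |
| Optimum for $d\gg\log\frac1\eta$ | Any scheme | $\sqrt2/\kappa\in[1.13,1.74]$ |

The lower-order terms in (1) are large, so Theorem 1 overtakes Laplace smoothing only at confidence levels beyond the reach of Monte Carlo estimation. Proposition 4.3(b) gives a smaller gain at reachable levels. With $w=\frac15$ and any $\eta\le10^{-3}$, it certifies $1.026\,R_{\rm Lap}$, whereas every certificate covered by Proposition 4.2 is below $1.008\,R_{\rm Lap}$. With $w=0.3$ and $\eta=10^{-4}$, it certifies $1.066\,R_{\rm Lap}$.

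## 5 CONCLUSION

For large radius and dimension, the best $\ell_1$ certificate at a given noise level is determined by a one-dimensional minimax capacity. Additive noise attains it, and Laplace noise falls short by a factor of at least $1.6$.

We have no closed form for $C$ or $\kappa$, and we do not determine the optimum at a fixed confidence level. As in earlier comparisons, we measure noise by its second moment. The accuracy of networks trained with the new noises is an empirical question that we have not studied.

## REFERENCES

W. Alghamdi, S. Asoodeh, F. Calmon, O. Kosut, L. Sankar, and F. Wei. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. arXiv:2207.00420, 2022.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

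I. Csiszár and P. Narayan. Arbitrarily varying channels with constrained inputs and states. *IEEE Trans. Inf. Theory*, 1988.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Optimal noise-adding mechanism in additive differential privacy. *AISTATS*, 2019.

B. Hughes and P. Narayan. Gaussian arbitrarily varying channels. *IEEE Trans. Inf. Theory*, 1987.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

A. Levine and S. Feizi. Improved, deterministic smoothing for $L_1$ certified robustness. *ICML*, 2021.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

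J. Teng, G.-H. Lee, and Y. Yuan. $\ell_1$ adversarial robustness certificates: A randomized smoothing approach. OpenReview, 2020.

S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.

V. Voráček and M. Hein. Improving $\ell_1$-certified robustness via randomized smoothing by leveraging box constraints. *ICML*, 2023.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

D. Zhang, M. Ye, C. Gong, Z. Zhu, and Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

## A PROOFS OF LEMMA 3.1 AND LEMMA 3.2

We use the following standard facts (Polyanskiy & Wu, 2025). Divergence and mutual information obey data processing. The function $I(\pi,P)$ is concave in $\pi$, convex in $P$, and at most $\sum_a\pi(a)D(P_a\|P)$. The Donsker–Varadhan formula states that
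$$D(\mu\|\mu')=\sup_v\big\{\mathbb E_\mu v-\log\mathbb E_{\mu'}e^v\big\},$$
with $v$ ranging over bounded continuous functions. In particular, $D$ is jointly lower semicontinuous under weak convergence.

**Proof of Lemma 3.2.** *Upper bound.* We have
$$\log(1+x^2)=2\int_0^\infty(1-\cos sx)e^{-s}\frac{ds}s,\qquad\mathbb E e^{isT}=(1+|s|)e^{-|s|}.$$
Therefore
$$D(\tau_a\|\tau)=2\,\mathbb E\log\frac{1+(T+a)^2}{1+T^2}=4\int_0^\infty(1-\cos sa)(1+s)e^{-2s}\frac{ds}s=2H(|a|/2),$$
where $H(b)=\log(1+b^2)+\frac{b^2}{1+b^2}$. It remains to show that $G(b)=\frac54b-H(b)\ge0$ for $b\ge0$. We compute
$$H'(b)=\frac{2b(2+b^2)}{(1+b^2)^2},\qquad H''(b)=\frac{2(2-3b^2-b^4)}{(1+b^2)^3}.$$
So $G$ is concave on $[0,b_0]$ and convex on $[b_0,\infty)$, for some $b_0<1$. Also,
$$G(\sqrt2)=\tfrac{5\sqrt2}4-\log3-\tfrac23>0.002,\qquad G'(\sqrt2)=\tfrac54-\tfrac{8\sqrt2}9\in(-0.008,0),\qquad G'(\tfrac32)=\tfrac54-\tfrac{204}{169}>0.$$
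The tangent at $\sqrt2$ shows that $G>0$ on $[b_0,\frac32]$, and $G$ increases after $\frac32$. Concavity and $G(0)=0$ give $G\ge0$ on $[0,b_0]$.

*Lower bound.* Let $X\sim P\in\mathcal M$, and let $\varphi$ be the density of $X+\gamma T$. It is positive and has second moment at most $v=1+\gamma^2$. Put $u=\sqrt\varphi$, $a=\sqrt{10v}$ and $B=\int u(x)u(x-a)\,dx$. A change of variables and Cauchy–Schwarz give
$$aB=\int xu(x)\,[u(x-a)-u(x+a)]\,dx\le\sqrt{2v},$$
because two nonnegative unit vectors in $L^2$ are at distance at most $\sqrt2$. Thus $B\le1/\sqrt5$.

Let $\mu=(\varphi+\varphi_a)/2$ and $y=\frac12|\log(\varphi_a/\varphi)|$. Then $B=\mathbb E_\mu\operatorname{sech}y$. By data processing,
$$\kappa(P)\,a\ge\tfrac12\big[D(\varphi_a\|\varphi)+D(\varphi\|\varphi_a)\big]=\mathbb E_\mu[2y\tanh y].$$
As a function of $\operatorname{sech}y$, the quantity $2y\tanh y$ has derivative $-2(\cosh y+y/\sinh y)$. The expression in parentheses increases with $y$, since its derivative is $\cosh y\,(\sinh y\cosh y-y)/\sinh^2y\ge0$. The function is therefore decreasing and convex in $\operatorname{sech}y$.

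Since $\operatorname{sech}y=1/\sqrt5$ at $y=\log(2+\sqrt5)$, Jensen's inequality gives $\kappa(P)\sqrt{10v}\ge\frac4{\sqrt5}\log(2+\sqrt5)$. Letting $\gamma\to0$ yields
$$\kappa(P)\ge\tfrac4{\sqrt{50}}\log(2+\sqrt5)>0.8166.\qquad∎$$

**Proof of Lemma 3.1.** The set $\mathcal M$ is convex and weakly compact. The functions $\kappa(P)$, $I(\pi,P)$ and $\sup_{\pi\in\Pi_\rho}I(\pi,P)$ are lower semicontinuous in $P$. Hence the infima are attained.

*Part 1.* Fan's (1953) theorem permits exchanging $\min$ and $\sup$ for a real function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. It applies here, since $0\le I(\pi,P)\le\log|\operatorname{supp}\pi|$.

*Part 4.* Take $P$ uniform on $[-1,1]$. A variable $Z$ has differential entropy at most $\log(2e\,\mathbb E|Z|)$. So $C(\rho)\le\log(e(\rho+\frac12))$ for every $\rho$.

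Conversely, let $A$ be uniform on $\{1,\dots,\lfloor\rho\rfloor\}$, and let $P\in\mathcal M$. Since $\lfloor A+X\rfloor=A+\lfloor X\rfloor$, the conditional entropy of $A$ given $A+X$ is at most the entropy of $\lfloor X\rfloor$. By Gibbs' inequality, this is at most $\mathbb E|\lfloor X\rfloor|+\log\sum_{k\in\mathbb Z}e^{-|k|}\le3$. Thus $C(\rho)\ge\log\lfloor\rho\rfloor-3$.

*Parts 2 and 3.* For each $P$, the function $\rho\mapsto\sup_{\Pi_\rho}I(\pi,P)$ is concave, nondecreasing and zero at $0$. The infimum $C$ inherits these properties. Hence $C(\rho)/\rho$ increases to a limit $\kappa'$ as $\rho\downarrow0$. The bound $I(\pi,P)\le\kappa(P)\,\mathbb E|A|$ gives $\kappa'\le\kappa$.

Take $\rho_n\downarrow0$ and minimizers $P^n$ for $C(\rho_n)$. Passing to a subsequence, assume $P^n\to P\in\mathcal M$. Fix $a\neq0$. For large $n$, let $\pi_n$ put mass $\rho_n/|a|$ at $a$ and the rest at $0$. Then
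$$\kappa'\ge\frac{I(\pi_n,P^n)}{\rho_n}\ge\frac{D(P^n_a\|\pi_n*P^n)}{|a|}.$$
Since $\pi_n*P^n\to P$, lower semicontinuity gives $\kappa'\ge D(P_a\|P)/|a|$. So $\kappa'\ge\kappa(P)\ge\kappa$. Finally, $\kappa>0$ and monotonicity give $C>0$ on $(0,\infty)$. ∎

## B PROOFS OF THEOREM 1 AND THEOREM 2

Fix $P\in\mathcal M$ and $0<\gamma\le\frac1{10}$. Choose units in which $\lambda=1$. Then $R=(1+4\gamma)r$ and $\sigma^2=(1+4\gamma)^2/2$.

Let $\varphi$ be the density of $X+\gamma T$, and let $W\sim\varphi^{\otimes d}$. We have
$$(\tfrac12+3\gamma)\,\mathbb EW_1^2\le\tfrac12(1+6\gamma)(1+\gamma^2)\le\tfrac12(1+7\gamma)\le\sigma^2-\tfrac\gamma2.\tag{2}$$
The inequality $\sqrt{1+(x+a)^2}\le(1+|a|)\sqrt{1+x^2}$ gives $\tau(x)\le(1+|a|)^4\tau(x+a)$. After scaling by $\gamma$, this bound is preserved by convolution. Hence
$$\Big|\log\frac{\varphi(x)}{\varphi(x+a)}\Big|\le4\log\Big(1+\frac{|a|}\gamma\Big)\le4\min\Big\{\frac{|a|}\gamma,\sqrt{\frac{|a|}\gamma}\Big\}.\tag{3}$$
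The same bound holds for $\pi*\varphi$, for any law $\pi$.

**Lemma B.1.** *Let $0\le s<\gamma$. Let $\nu$ be the mixture of the point mass at $0$, the law $\varphi^{\otimes d}$ and a law $Q$, with respective weights $\frac12-3\gamma$, $\frac12+3\gamma-s$ and $s$. Fix $b>0$ and $t$. Suppose that for each $\|\delta\|_1\le R$ there is a positive probability density $q$ with $\nu\ge bq$ as measures and*
$$\mathbb P\Big(\log\frac{\varphi^{\otimes d}(W)}{q(W+\delta)}>t\Big)\le\gamma.\tag{4}$$
*Then additive noise with law $\nu$ certifies $(\gamma be^{-t},R)$.*

*Proof.* By translation, take $x=0$. Suppose $\int h\,d\nu\le\gamma be^{-t}$. Splitting according to the event in (4) gives
$$\mathbb Eh(W+\delta)\le\gamma+e^t\int hq\le2\gamma.$$
So for $\epsilon\sim\nu$, we have $\mathbb Eh(\epsilon+\delta)\le(\frac12-3\gamma)+s+2\gamma<\frac12$. ∎

**Proof of Theorem 1.** The noise has level $\sigma$ by (2). Apply Lemma B.1 with $s=0$, $q=\varphi^{\otimes d}$ and $b=\frac12$. The logarithm in (4) is a sum of the independent variables $\log[\varphi(W_i)/\varphi(W_i+\delta_i)]$. By data processing, its mean is
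$$\sum_iD(\varphi_{\delta_i}\|\varphi)\le\sum_iD(P_{\delta_i}\|P)\le\kappa(P)R.$$
By (3), its variance is at most $16R/\gamma$. Chebyshev's inequality gives (4) with $t=\kappa(P)R+4\sqrt R/\gamma$. The condition $\eta\le\gamma be^{-t}$ is then exactly (1). ∎

**Proof of Theorem 2.** If the theorem fails, it fails along a sequence with $d,r\to\infty$. Passing to a subsequence, we may assume $r/d\to\rho_0\in[0,\infty]$. In each of three cases, we show that the conclusion holds eventually.

*Case 1: $\rho_0=0$.* Theorem 1 with $\kappa(P)=\kappa$ gives a certificate with $\log(1/\eta)=(1+4\gamma)\kappa r+o(r)$. Since $dC(r/d)=(\kappa+o(1))r$, any $\gamma<\min\{\xi/4,1/10\}$ suffices.

*Case 2: $0<\rho_0<\infty$.* Let $P$ attain $C(R/d)$. It may depend on $d$, but all estimates below are uniform in $P$.

Let $\mathcal T$ be the set of empirical laws of the entries of vectors $\delta'\in\gamma^2\mathbb Z^d$ with $\|\delta'\|_1\le R$. Then $\mathcal T\subseteq\Pi_{R/d}$. Put $K=R/\gamma^2=O(d)$. An integer vector of $\ell_1$ norm at most $K$ takes at most $2\sqrt{2K}+1$ distinct values. Listing these values and their multiplicities gives
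$$|\mathcal T|\le\big((2K+1)(d+1)\big)^{2\sqrt{2K}+1}=e^{o(d)}.$$
In Lemma B.1, take
$$Q=\frac1{|\mathcal T|}\sum_{\pi\in\mathcal T}(\pi*\varphi)^{\otimes d},\qquad s=d^{-2},\qquad b=\frac s{|\mathcal T|}=e^{-o(d)}.$$
Each coordinate of $Q$ has second moment at most $2R^2/d+4=O(d)$. By (2), the mixture $\nu$ has level $\sigma$ for large $d$.

Given $\|\delta\|_1\le R$, round its entries toward zero to obtain $\delta'\in\gamma^2\mathbb Z^d$. Let $\pi\in\mathcal T$ be the empirical law of $\delta'$, and take $q=(\pi*\varphi)^{\otimes d}$. By (3), the logarithm in (4) is at most
$$4\gamma d+\sum_iJ_i,\qquad J_i=\log\frac{\varphi(W_i)}{(\pi*\varphi)(W_i+\delta_i')}.$$
The $J_i$ are independent, and
$$\sum_i\mathbb EJ_i=d\,I(\pi,\varphi)\le d\,I(\pi,P)\le d\,C(R/d).$$

Next we bound the variance. Jensen's inequality and (3) give
$$J_i\le\sum_a\pi(a)\log\frac{\varphi(W_i)}{\varphi(W_i+\delta'_i-a)}\le4\sqrt{\frac{|\delta_i'|+R/d}\gamma}.$$
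Also $\mathbb Ee^{-J_i}=1$. Since $y^2\le e^y$ for $y\ge0$, the negative part of $J_i$ has second moment at most $1$. Thus $\sum_i\mathbb EJ_i^2\le d+32R/\gamma=O(d)$.

Chebyshev's inequality now gives (4), uniformly in $\delta$, with $t=dC(R/d)+4\gamma d+O(\sqrt d)$. Concavity gives $C(R/d)\le(1+4\gamma)C(r/d)$. So Lemma B.1 yields a certificate with
$$\log(1/\eta)\le(1+4\gamma)\,dC(r/d)+4\gamma d+o(d).$$
Since $C(r/d)\to C(\rho_0)>0$, a small enough $\gamma$ suffices.

*Case 3: $\rho_0=\infty$.* Here we use units with $\sigma^2=\frac12$, so that $R=r$. Put $s=1/(6(r+d)^2)$. Let $\epsilon$ be uniform on $[-1,1]^d$ with probability $1-s$, and otherwise uniform on the $\ell_1$ ball of radius $r+d$. Then $\mathbb E\|\epsilon\|_2^2\le\frac d3+\frac16\le\frac d2$.

The ball has volume $2^d(r+d)^d/d!$, and it contains $\delta+[-1,1]^d$ whenever $\|\delta\|_1\le r$. Hence
$$\mathbb Eh(\epsilon+\delta)\le s+\frac{(r+d)^d}{s\,d!}\,\mathbb Eh(\epsilon).$$
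So the noise certifies $(\eta,r)$ with $\eta=s\,d!/(4(r+d)^d)$. By Lemma 3.1(4),
$$\log(1/\eta)\le d\log\big(e(1+r/d)\big)+\log\big(24(r+d)^2\big)=(1+o(1))\,dC(r/d).\qquad∎$$

## C PROOF OF THEOREM 3

Choose units with $\sigma^2=\frac12$, so that $R=r$. The first lemma reduces the theorem to constructing a random perturbation and a random decision region.

**Lemma C.1.** *Let $\beta,\zeta>0$. Suppose a random vector $\delta$ and a random set $B\subseteq\mathbb R^d$ satisfy:*

*(i) $\|\delta\|_1\le r$ almost surely;*

*(ii) $\mathbb P(z\in B)\le\beta$ for every fixed $z$;*

*(iii) $\mathbb P(\delta+\epsilon\in B)\ge\frac12+\zeta$ for every $\epsilon$ independent of $(\delta,B)$ with $\mathbb E\|\epsilon\|_2^2\le d/2$.*

*Then for every scheme of level $\sigma$ there are a point $x$, a vector $\|\delta^*\|_1\le r$ and a set $B^*$ with $\mathbb P(Z_x\in B^*)<\beta/\zeta$ and $\mathbb P(Z_{x+\delta^*}\in B^*)>\frac12$.*

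*Proof.* Let $\mu_x$ be the law of $Z_x$. Let $U$ be uniform on $[-M,M]^d$ and independent of $(\delta,B)$, where $M=2r/\zeta$. Put
$$p_0=\mu_U(U+B),\qquad p_1=\mu_{U+\delta}(U+B).$$
The vector $\epsilon=Z_U-U$ is independent of $(\delta,B)$, and $\mathbb E\|\epsilon\|_2^2\le d/2$. By (ii), $\mathbb Ep_0=\mathbb P(\epsilon\in B)\le\beta$.

Given $(\delta,B)$, the laws of $U+\delta$ and $U$ differ in total variation by at most $r/(2M)=\zeta/4$. Applying this to the function $y\mapsto\mu_y(y-\delta+B)$ gives
$$\mathbb Ep_1\ge\mathbb P(\delta+\epsilon\in B)-\tfrac\zeta4\ge\tfrac12+\tfrac{3\zeta}4.$$
Hence some realization satisfies $p_1-\zeta p_0/(2\beta)>\frac12$. It has $p_1>\frac12$ and $p_0<\beta/\zeta$. Take $x=U$, $\delta^*=\delta$ and $B^*=U+B$ from this realization. ∎

**Lemma C.2.** *Fix $\rho>0$, $0<c<C(\rho)$ and $\theta>1$. There are constants $m$, $n_0$ and $\zeta>0$ with the following property. Whenever an integer $n$ satisfies $n_0\le n\le d$ and $\theta^2\rho n\le r$, some pair $(\delta,B)$ satisfies (i)–(iii) with $\beta=me^{-nc}$.*

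*Proof.* *Step 1: finitely many statistics.* By Lemma 3.1(1), there is a $\pi\in\Pi_\rho$ with $I(\pi,P)>c$ for all $P\in\mathcal M$. Let $A,A'\sim\pi$ and $X\sim P$ be independent. For each $P$, the Donsker–Varadhan formula gives a bounded continuous $v$ on $\operatorname{supp}\pi\times\mathbb R$ with
$$\mathbb E\,v(A,A+X)-\log\mathbb E\,e^{v(A',A+X)}>c.$$
Put $u(a,z)=v(a,z)-\log\sum_{a'}\pi(a')e^{v(a',z)}$. This function is bounded and continuous, and
$$\sum_a\pi(a)e^{u(a,z)}=1\quad\text{for every }z.\tag{5}$$
By Jensen's inequality, $\mathbb E\,u(A,A+X)>c$.

For fixed $u$, this expectation is weakly continuous in $P$. By compactness of $\mathcal M$, there are bounded continuous $u_1,\dots,u_m$ satisfying (5), and an $\alpha>0$, such that
$$\max_j\mathbb E\,u_j(A,A+X)\ge c+\alpha\quad\text{for every }P\in\mathcal M.\tag{6}$$

*Step 2: the random pair.* Draw $A_1,\dots,A_n$ i.i.d. from $\pi$. Independently, draw distinct coordinates $k_1,\dots,k_n$ uniformly from $\{1,\dots,d\}$. Let $E$ be the event $\sum_i|A_i|\le\theta\rho n$. By the law of large numbers, $\mathbb P(E)\to1$ as $n\to\infty$.

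On $E$, set $\delta_{k_i}=\theta A_i$ and set all other entries to zero. Off $E$, set $\delta=0$. This gives (i). Define
$$B=\Big\{z:\ \max_j\sum_{i=1}^nu_j(A_i,z_{k_i}/\theta)\ge nc\Big\}.$$
For fixed $z$, $j$ and coordinates $k_i$, the exponential of the sum has mean $1$ by (5). Markov's inequality and a union bound give (ii).

*Step 3: detection.* Let $\epsilon$ be as in (iii), independent of everything drawn above, and put $e_i=\epsilon_{k_i}/\theta$. Then $\mathbb E\sum_ie_i^2\le n/(2\theta^2)$. By Markov's inequality,
$$\mathbb P\Big(\sum_ie_i^2\le n\Big)\ge\tfrac12+2\zeta,\qquad\text{where }\zeta=\tfrac14(1-\theta^{-2}).$$
Condition on $\epsilon$ and the $k_i$, and suppose $\sum_ie_i^2\le n$. The empirical law of $e_1,\dots,e_n$ then belongs to $\mathcal M$. By (6), there is a $j$ for which $\sum_iu_j(A_i,A_i+e_i)$ has conditional mean at least $n(c+\alpha)$.

The terms of this sum are conditionally independent and uniformly bounded. By Chebyshev's inequality, the sum is at least $nc$ with conditional probability $1-O(1/n)$, uniformly in the conditioning. When this happens and $E$ holds, $\delta+\epsilon\in B$. Therefore
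$$\mathbb P(\delta+\epsilon\in B)\ge\tfrac12+2\zeta-O(1/n)-\mathbb P(E^c).$$
This gives (iii) for large $n$. ∎

**Proof of Theorem 3.** Let $f^*$ equal $c_B$ on the set $B^*$ of Lemma C.1, and $c_A$ elsewhere. It suffices to find a pair satisfying (i)–(iii) with
$$\log(\zeta/\beta)\ge(1-\xi)\,dC(r/d).\tag{7}$$
As before, we may work along a sequence with $d,r\to\infty$ and $r/d\to\rho_0\in[0,\infty]$.

*Case 1: $\rho_0=0$.* By Lemma 3.1(3), we can fix $\rho>0$, $\theta>1$ and $c<C(\rho)$ with $c/(\theta^2\rho)>(1-\xi)\kappa$. Take $n=\lfloor r/(\theta^2\rho)\rfloor$. Then $n\to\infty$, and eventually $n\le d$. Lemma C.2 gives $\log(\zeta/\beta)=cr/(\theta^2\rho)-O(1)$. Since $dC(r/d)\le\kappa r$, (7) holds eventually.

*Case 2: $0<\rho_0<\infty$.* Take $n=d$ and $\rho=\rho_0/\theta^3$, so that $\theta^2\rho n\le r$ eventually. For $\theta$ close to $1$, continuity of $C$ lets us fix $c$ with $(1-\xi)C(\rho_0)<c<C(\rho)$. Lemma C.2 gives $\log(\zeta/\beta)=cd-O(1)$, so (7) holds eventually.

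*Case 3: $\rho_0=\infty$.* Let $\delta$ be uniform on the $\ell_1$ ball of radius $r$. Let $B$ be the Euclidean ball of radius $\sqrt{2d}$ centered at $\delta$. Markov's inequality gives (iii) with $\zeta=\frac14$. Comparing volumes gives
$$\mathbb P(z\in B)\le\frac{(4\pi e)^{d/2}}{(2r)^d/d!}\le\Big(\frac{3d}r\Big)^d=:\beta.$$
Now (7) follows eventually from Lemma 3.1(4). ∎

## D PROOFS OF THE COMPARISON RESULTS

**Proof of Proposition 4.2.** Assume $R>0$. Some coordinate $Y=\epsilon_i$ has $\mathbb EY^2\le\sigma^2$. Let $m$ be a median of $Y$. Apply Definition 2 to the half-spaces $\{z:\pm(z_i-m)\ge R'\}$, with shifts of $\pm R'$ in coordinate $i$. This shows that certifying $(u,R')$ forces
$$\mathbb P(\pm(Y-m)\ge R')>u\quad\text{for both signs.}\tag{8}$$
We claim that
$$\mathbb P(\pm(Y-m)\ge y)\ge\tfrac12e^{-\ell y/R}\qquad(0<y\le R).\tag{9}$$

In case (a), both tail functions of $Y$ are log-concave. They are at least $\frac12$ at $y=0$, and at least $\eta$ at $y=R$ by (8). Interpolating gives (9).

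In case (b), $\int_u^{1/2}dp/\Psi(p)$ is a concave function of $\log\frac1{2u}$, because its derivative in that variable is $u/\Psi(u)$. It vanishes at $u=\frac12$ and equals $R$ at $u=\eta$. So it is at least $y$ at $u=\frac12e^{-\ell y/R}$. Letting $R'\uparrow y$ in (8) gives (9).

Let $F^{-1}$ be the quantile function of $Y$. By (9), for almost every $u\in(0,\frac12)$,
$$F^{-1}(1-u)-F^{-1}(u)\ge\frac{2R}\ell\min\Big\{\log\frac1{2u},\,\ell\Big\}.$$
Using $a^2+b^2\ge\frac12(a-b)^2$, we obtain
$$\sigma^2\ge\int_0^{1/2}\frac{\big(F^{-1}(1-u)-F^{-1}(u)\big)^2}2\,du\ge\frac{R^2}{\ell^2}\int_0^\infty\min\{y,\ell\}^2e^{-y}\,dy=\frac{2R^2}{\ell^2}\big(1-2\eta(1+\ell)\big).$$
Rearranging proves the proposition. ∎

**Proof of Proposition 4.3.** Both noises have second moment $\sigma^2$ in each coordinate. Suppose $\mathbb Eh(\epsilon)\le\eta$ and $\|\delta\|_1\le R$.

(a) Take $\sigma=1$. The sum $\sum_i\log[\tau(\epsilon_i)/\tau(\epsilon_i+\delta_i)]$ has mean at most $\frac54R$ by Lemma 3.2. Its $i$-th term has absolute value at most $4\log(1+|\delta_i|)\le4\sqrt{|\delta_i|}$, so its variance is at most $16R$. It therefore exceeds $t=\frac54R+8\sqrt R$ with probability at most $\frac14$. Hence $\mathbb Eh(\epsilon+\delta)\le\frac14+e^t\eta\le\frac14+\frac15<\frac12$.

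(b) A shift by $\delta$ multiplies the Laplace density by at most $e^{R/\lambda}$. Hence $\mathbb Eh(\epsilon+\delta)\le w+e^{R/\lambda}\eta<\frac12$. ∎
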